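# CGPFL with $k$ Latent Contexts Pays for $k^2$: Sharp Worst-Case Error for Gaussian Clients

Claude

*Autonomous unpublished manuscript*

## Abstract

*CGPFL* [Tang et al., 2022] shrinks each client's model toward one of $K$ server models found by $K$-means, and tunes $K$ to balance personalization against generalization. We determine how good this balance can be for the exact minimizer of the *CGPFL* objective. In our setting, $N$ clients estimate $d$-dimensional means in unit Gaussian noise, and the means take at most $k$ values. Let $k\to\infty$ with $\log k=O(d)$ and $N/\log N\ge kd$. The minimax squared error per client is then $(1+o(1))\,d(1-k^{-2/d})$. We prove that the worst-case error of optimally tuned *CGPFL* is $(1+o(1))\,d(1-k^{-4/d})$, which is the same formula with $k^2$ in place of $k$. The lower bound holds even if $K$ and the regularization weight are chosen in hindsight. The upper bound holds for one explicit choice of both. When $\log k=o(d)$, the two errors are asymptotic to $2\log k$ and $4\log k$. We also construct widely separated, unbalanced contexts on which no tuning brings *CGPFL* below $(1-o(1))\,d(1-k^{-2/d})$, while a threshold rule has error at most $(kd+1)/N$.

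## 1 Introduction

Personalized federated learning (PFL) trains one model per client and uses the other clients' data to reduce its error. A common design pulls all personalized models toward one global model. Tang et al. [2022] observed that a single anchor is inadequate when the clients come from several latent contexts. Their method, *CGPFL*, keeps $K$ anchors and pulls each client, with weight $\lambda$, toward the nearest one. They bound its generalization error and propose a rule, *CGPFL-Heur*, that selects $K$ by minimizing the bound.

This family contains local training, global training, clustered training and single-anchor personalization. It is therefore natural to hope that its best member is close to the best possible method. Upper bounds with unspecified constants cannot decide this, and neither can comparisons between different values of $K$.

In this paper, we settle the question for Gaussian mean estimation. Let $k$ be the true number of contexts, as distinct from the tuning parameter $K$, and define
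$$r(x):=d\,(1-x^{-2/d}).$$
Local training has error $d$. Our results concern the exact minimizer of the *CGPFL* objective, for large $k$ with $\log k=O(d)$ and $N/\log N\ge kd$. In this regime the minimax error is $(1+o(1))\,r(k)$. Our contributions are as follows.

- **A lower bound for all tunings.** We construct a population with at most $k$ contexts on which *CGPFL* has error at least $(1-o(1))\,r(k^2)$. This holds even if an oracle that sees the true means selects $K$ and $\lambda$.
- **A matching upper bound.** The choice $K=2k$, $\lambda=1/(k^{2/d}-1)$ has error at most $(1+o(1))\,r(k^2)$ on every population with at most $k$ contexts. It needs neither separation nor balance.
- **An unbounded gap on easy populations.** On some widely separated contexts of unequal sizes, the best-tuned error stays above $(1-o(1))\,r(k)$ however large $N$ is. A simple rule has error at most $(kd+1)/N$ there.

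## 2 Related Work

Clustered federated learning assigns a shared model to each group of clients [Ghosh et al., 2020; Mansour et al., 2020]. Single-anchor personalization [Dinh et al., 2020; Hanzely and Richtárik, 2020] is the case $K=1$ of *CGPFL*. Statistical rates for personalization, up to constant or logarithmic factors, are given by Chen et al. [2023] and Duan and Wang [2023].

For our model, work on structured matrix estimation gives the order $kd/N+\log k$ with unspecified constants [Gao et al., 2016; Klopp et al., 2019]. The usual least-squares argument for $K$-means gives the leading term $8\log K$. Exponential weighting over all partitions, which is a different estimator, gives $kd/N+4\log k$ [Leung and Barron, 2006]. Guarantees for label recovery assume separated contexts [Lu and Zhou, 2016; Giraud and Verzelen, 2018]. The failures studied by Lederman et al. [2026] concern fixed points of Lloyd's algorithm, whereas ours concern the global optimum. The tendency of $K$-means to split large groups and merge small ones is well known [Xiong et al., 2009], and our construction exploits it. We know of no earlier sharp worst-case constant for the estimation error of $K$-means, with or without shrinkage.

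The closest idea comes from denoising by compression [Natarajan, 1995]. Donoho [2002] showed, for several classes of stationary sources, that ideal compression at the noise level behaves like posterior sampling and doubles the Bayes squared error; see also Weissman and Ordentlich [2005]. That work anticipates the factor two in our high-dimensional limit. It does not bound the error of empirical $K$-means on arbitrary populations, or rule out removing the loss by tuning the rate and shrinking.

Our proofs borrow several further ideas:

- Good quantizers leave nearly Gaussian residuals [Zamir and Feder, 1996].
- Entropy can be controlled through Wasserstein distance [Polyanskiy and Wu, 2016].
- Exponential random variables turn posterior sampling into coding [Li and El Gamal, 2018].
- Good channel codes behave like Gaussian inputs below their decoding threshold [Merhav et al., 2010].

## 3 Problem Formulation

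Client $i\in[N]$ has an unknown mean $\theta_i\in\mathbb R^d$ and observes
$$y_i=\theta_i+z_i,\qquad z_i\sim\mathcal N(0,I_d)\ \text{independently}.$$
Its empirical loss is $f_i(x)=\frac12\|x-y_i\|^2$. If every client instead holds $m$ samples of variance $\sigma^2$, take $y_i$ to be the sample mean and multiply all errors below by $\sigma^2/m$.

We stack the clients into vectors $\Theta,Y,Z\in\mathbb R^n$, where $n=Nd$. Let $\mathcal C_K$ be the set of vectors with at most $K$ distinct blocks. A population with at most $k$ contexts is an element $\Theta\in\mathcal C_k$.

The inner problem of *CGPFL* is $K$-means on the personalized models, and its cost is also the outer penalty. The bi-level objective is therefore
$$\min_{X\in\mathbb R^n}\ \min_{Q\in\mathcal C_K}\ \frac1{2N}\Big(\|X-Y\|^2+\lambda\|X-Q\|^2\Big).$$
Minimizing over $X$ first leaves $\frac a{2N}\|Y-Q\|^2$, where $a=\lambda/(1+\lambda)$. Let $Q_K(Y)$ be the point of $\mathcal C_K$ nearest to $Y$. It replaces each $y_i$ by its centroid in an optimal $K$-means partition. It is almost surely unique, because distinct partitions have distinct quadratic cost functions. The output of *CGPFL* is
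$$\widehat\Theta_{K,\lambda}=Y-a\,\big(Y-Q_K(Y)\big).\tag{1}$$

We allow all $K\in[N]$ and $\lambda\in[0,\infty]$, that is, all $a\in[0,1]$. The error is
$$L_{K,\lambda}=\tfrac1N\|\widehat\Theta_{K,\lambda}-\Theta\|^2.$$
This is twice the average excess population loss, which is the generalization error of Tang et al. [2022].

## 4 Generalization Error of *CGPFL*

Logarithms are natural. We write $\ell=\log k$ and $\rho=k^{-2/d}$.

**Assumption 1** (regime). *For a fixed constant $c_0$, we have $\ell\le c_0d$, $N\ge2$ and $N/\log N\ge kd$, and $k$ is sufficiently large in terms of $c_0$.*

All constants in $O(\cdot)$ depend only on $c_0$. Under Assumption 1, both $r(k)=d(1-\rho)$ and $r(k^2)=d(1-\rho^2)$ have order $\ell$. The condition on $N$ makes the cost $kd/N$ of locating the contexts negligible in comparison.

### 4.1 The Benchmark

**Theorem 4.1** (Minimax error). *Under Assumption 1,*
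$$r(k)-O(\ell^{3/4})\ \le\ \inf_{\widehat\Theta}\sup_{\Theta\in\mathcal C_k}\tfrac1N\mathbb E\|\widehat\Theta-\Theta\|^2\ \le\ r(k)+O(1),$$
*where the infimum is over all estimators.*

**Remark 4.1.** The proof, in Appendix B, combines standard information inequalities. It does not provide an efficient estimator.

### 4.2 The Best Trade-off

**Theorem 4.2** (Lower bound for all tunings). *Under Assumption 1, there is $\Theta\in\mathcal C_k$ such that*
$$\mathbb E\Big[\min_{K\in[N],\ \lambda\in[0,\infty]}L_{K,\lambda}\Big]\ \ge\ r(k^2)-O(\ell^{7/8}).$$

**Theorem 4.3** (Upper bound for one tuning). *Under Assumption 1, let $\lambda_k=1/(k^{2/d}-1)$. Every $\Theta\in\mathcal C_k$ satisfies*
$$\mathbb E L_{2k,\lambda_k}\le r(k^2)+O(\ell^{7/8})\qquad\text{and}\qquad \mathbb E L_{2k,\infty}\le 2r(k)+O(\ell^{7/8}).$$

**Remark 4.2.** To leading order, the best estimator removes a fraction $\rho$ of the error of local training in the worst case, and the best-tuned *CGPFL* removes $\rho^2$. If $\ell=o(d)$, their errors are $(2+o(1))\log k$ and $(4+o(1))\log k$. In that case, $4$ is also the sharp worst-case constant of plain $K$-means with $K=2k$.

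**Remark 4.3.** The minimum in Theorem 4.2 is inside the expectation. The theorem therefore covers *CGPFL-Heur*, validation and every other selection rule, provided the selected objective is solved exactly.

The hard population has two parts. Most clients draw their means from a random code that is slightly too dense to decode. Shrinkage toward one anchor is nearly optimal for them, and further anchors fit noise. The remaining clients form distant pairs, and each of them is the only member of its context. These clients make shrinkage harmful until many pairs have been split. The distances are chosen so that $K$-means overfits the first part before it splits many pairs. Appendix C gives the proof.

For the upper bound, we show that optimality of $K$-means forces the residual $W=Y-Q_{2k}(Y)$ to be nearly Gaussian, given a little side information. The entropy power inequality then yields $\mathbb E\langle Z,W\rangle\ge\rho n-o(N\ell)$. Since $\mathbb E\|W\|^2\le n$, subtracting $\rho W$ removes nearly $\rho^2n$ of the total error. Appendix D gives the proof.

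### 4.3 Separated Contexts

Let $\Delta_0=16\sqrt{\ell N/k}$. Let $\mathcal S_k\subset\mathcal C_k$ consist of the populations whose distinct means are at least $\Delta_0$ apart. The *threshold rule* links clients $i,j$ when $\|y_i-y_j\|\le\Delta_0/2$, and averages within connected components.

**Theorem 4.4** (Separation does not help). *Under Assumption 1, the threshold rule has expected error at most $(kd+1)/N$ on all of $\mathcal S_k$. However, some $\Theta\in\mathcal S_k$ satisfies*
$$\mathbb E\Big[\min_{K,\lambda}L_{K,\lambda}\Big]\ge r(k)-O(\ell^{7/8}).$$

**Remark 4.4.** For fixed admissible $k$ and $d$, the ratio between the two errors grows at least linearly in $N$. The hard population depends on $N$, and it consists of one large context and many singleton contexts. The proof is in Appendix C.

## 5 Conclusion

For Gaussian clients in the regime of Assumption 1, we have determined the leading term of the worst-case error of optimally tuned *CGPFL*. It is the minimax formula evaluated at $k^2$ instead of $k$. A better rule for $K$ or $\lambda$ cannot close this gap, so an improvement must change the estimator (1). The sharp constants when $kd/N$ is comparable to $\log k$ remain open, as does the error of approximate $K$-means solvers.

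## Appendix A: Useful Propositions and Lemmas

We write $h$ for differential entropy and $\varphi$ for the standard Gaussian density. In the following published results, $X\in\mathbb R^n$ has finite second moment, $Z$ is an independent standard Gaussian vector, and
$$\mathrm{mmse}(\gamma)=\mathbb E\|X-\mathbb E[X\mid\sqrt\gamma X+Z]\|^2.$$

**(P1)** [Talagrand, 1996] Any random vector $W$ can be coupled with $G\sim\mathcal N(0,\Sigma)$ so that $\mathbb E\|\Sigma^{-1/2}(W-G)\|^2\le2\,\mathrm{KL}(\mathrm{law}(W)\,\|\,\mathcal N(0,\Sigma))$.

**(P2)** [Guo et al., 2005] $I(X;\sqrt\gamma X+Z)=\frac12\int_0^\gamma\mathrm{mmse}(s)\,ds$. Since mmse is nonincreasing, $\mathrm{mmse}(1)\le2I(X;X+Z)$.

**(P3)** [Stam, 1959] Independent vectors $U,V\in\mathbb R^n$ with finite entropies and second moments satisfy $e^{2h(U+V)/n}\ge e^{2h(U)/n}+e^{2h(V)/n}$.

**(P4)** [Costa, 1985] The function $t\mapsto e^{2h(X+\sqrt tZ)/n}$ is concave for $t>0$. By (P2), its logarithmic derivative at $t=1$ is $1-\mathrm{mmse}(1)/n$.

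**(P5)** [Le Cam, 1986] For squared loss in a Gaussian location model with any parameter set in $\mathbb R^n$, the minimax risk is the supremum of the Bayes risks of finitely supported priors.

Assumption 1 is in force from now on. In particular, $d\ge3$, $\rho\ge e^{-2c_0}$ and $r(k)\le2\ell$.

**Lemma 1** (Quantizing noise). *Let $1\le M\le k$ be an integer, and let $u_1,\dots,u_M$ be independent uniform unit vectors in $\mathbb R^d$. For every $\zeta\in\mathbb R^d$,*
$$\mathbb E\Big(\min_j\|\zeta-\sqrt{r(M)}\,u_j\|^2-M^{-2/d}\|\zeta\|^2\Big)_+\le(\|\zeta\|-\sqrt d)^2+O\big(\sqrt{\ell/d}\big)\|\zeta\|.$$
*For $\zeta\sim\mathcal N(0,I_d)$, the right side has expectation $O(\sqrt\ell)$.*

*Proof.* Let $c^2=1-M^{-2/d}$ with $c\ge0$, and let $X$ be the largest cosine between $\zeta$ and the $u_j$. The expression in parentheses equals
$$c^2(\|\zeta\|-\sqrt d)^2+2c\sqrt d\,\|\zeta\|(c-X).$$
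Since $c\sqrt d\le\sqrt{2\ell}$, it suffices to prove $\mathbb E(c-X)_+=O(d^{-1/2})$.

A single cosine has density $C_d(1-x^2)^{(d-3)/2}$, where $C_d\ge c_1\sqrt d$ for an absolute constant $c_1>0$. On $[0,c]$ this density is at least $c_1\sqrt d/M$. Hence $\mathbb P(X<c-s)\le e^{-c_1s\sqrt d}$ for $0\le s\le c$. Also $\mathbb E(-X)_+\le d^{-1/2}$, because a single cosine has second moment $1/d$. Integrating over $s$ proves the bound. The last claim follows from $\mathbb E(\|\zeta\|-\sqrt d)^2\le2$. ∎

Set $k_0=\lfloor k/\ell\rfloor$.

**Lemma 2** (A code with nearly linear posterior mean). *There is a uniform law on a list of $k_0$ points with the following properties. Let $\theta$ have this law, and put $y=\theta+z$, $P=\mathbb E\|\theta\|^2$ and $v=1+P/d$. Then*
$$P=O(\ell),\qquad \mathbb E\big\|\mathbb E[z\mid y]-y/v\big\|^2=O(\ell^{3/4}),\tag{2}$$
*and $\frac d2\log v\ge\ell-O(\ell^{3/4})$.*

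*Proof.* Put $s=k_0^{2/d}-1$, so that $ds=O(\ell)$. Draw $\mu_1,\dots,\mu_{k_0}$ independently from $\mathcal N(0,sI_d)$. For $y=\mu_1+z$, the information density is
$$\iota=\log k_0+\frac{\|y\|^2}{2(1+s)}-\frac{\|z\|^2}2.$$
It has mean $\log k_0$ and variance $ds/(1+s)\le2\ell$.

For a fixed list, let $I\le\log k_0$ be the mutual information between a uniform point of the list and its noisy version. Symmetry and Jensen's inequality over $\mu_2,\dots,\mu_{k_0}$ give
$$\mathbb E[\log k_0-I]=\mathbb E\log\Big(1+\sum_{j\ge2}\frac{\varphi(y-\mu_j)}{\varphi(y-\mu_1)}\Big)\le\mathbb E\log(1+k_0e^{-\iota})\le\log2+\sqrt{2\ell}.$$
The power $P_0=k_0^{-1}\sum_j\|\mu_j\|^2$ has mean $ds$ and variance $2ds^2/k_0=o(1)$. By Markov's and Chebyshev's inequalities, some list satisfies both $I\ge\log k_0-O(\sqrt\ell)$ and $P_0\le ds+1$. Fix such a list.

At signal-to-noise ratio $\gamma$, the best scalar multiple of the observation has error $\mathrm{lin}(\gamma)=dP_0/(d+\gamma P_0)\ge\mathrm{mmse}(\gamma)$. By (P2),
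$$\frac12\int_0^1(\mathrm{lin}-\mathrm{mmse})\,d\gamma=\frac d2\log(1+P_0/d)-I=O(\sqrt\ell).$$
So the integrand is $O(\ell^{3/4})$ at some $\gamma\in[1-\ell^{-1/4},1]$. Multiply the list by this $\sqrt\gamma$.

The best scalar estimator is now $(1-1/v)y$. By orthogonality, its mean squared distance from $\mathbb E[\theta\mid y]$ is $\gamma(\mathrm{lin}(\gamma)-\mathrm{mmse}(\gamma))$. This proves (2). Finally, concavity gives $\frac d2\log v\ge\gamma\frac d2\log(1+P_0/d)\ge\gamma I$, which proves the last claim. ∎

Since $\ell=O(d)$, the last claim implies
$$d/v\le d\rho+O(\ell^{3/4}),\qquad d/v^2\le d\rho^2+O(\ell^{3/4}).\tag{3}$$

## Appendix B: Proof of the Minimax Bound

*Proof of Theorem 4.1.* For the lower bound, draw the means independently from the law in Lemma 2. The Bayes error per client is $d(1-1/v)-O(\ell^{3/4})$. Now apply (3).

For the upper bound, take any finitely supported prior on $\mathcal C_k$, and let $B$ be its total Bayes error. The partition of the clients into contexts has entropy at most $N\ell$. Given this partition, $\Theta$ lies in a subspace of dimension at most $kd$. The component of $\Theta+\sqrt tZ$ orthogonal to that subspace is independent noise, and the entropy of the other component increases with $t$. Hence, for $t\ge1$,
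$$h(\Theta+\sqrt tZ)\ge h(\Theta+Z)-N\ell+\frac{n-kd}2\log t.$$
By (P4),
$$1+(t-1)(1-B/n)\ge t^{1-k/N}\rho.$$
Taking $t=N$ gives
$$\frac BN\le\frac N{N-1}\,d\,(1-N^{-k/N}\rho)\le\frac N{N-1}\Big(r(k)+\frac{kd\log N}N\Big)=r(k)+O(1).$$
The result follows from (P5). ∎

## Appendix C: Proof of the Lower Bounds

### C.1 The Construction

Define
$$g=\lfloor k/4\rfloor,\qquad b=d(k^{4/d}-1),\qquad\Delta^2=16bN/g.$$
Then $4\ell\le b=O(\ell)$, $\Delta\ge\Delta_0$ and $k_0\Delta^2=O(N)$.

There are $2g$ *rare* clients, arranged in pairs. Pair $j\in[g]$ has means $j\Lambda e_1$ and $(j\Lambda+\Delta)e_1$, where $\Lambda$ will be large. The other $N-2g$ clients are *common*. Their means are independent draws from a uniform law $\pi_0$ on a list of $k_0$ points, with repetitions allowed. There are at most $k_0+2g\le k$ contexts.

The subscripts $\mathrm c$ and $\mathrm r$ denote restriction to the common and rare clients. Let $\mathcal E$ be the event that $\|z_i\|\le\Delta_0/8$ for all $i$. Since $\Delta_0/8\ge2\sqrt{\ell d\log N}$, Gaussian concentration gives $\mathbb P(\mathcal E^c)\le N^{-10}$.

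**Lemma 3.** *Suppose that $\pi_0$ satisfies (2). Suppose also that, for some number $D_*$, the variable*
$$\Gamma'=\big(N^{-1}\|Y_{\mathrm c}-Q_{k_0}(Y_{\mathrm c})\|^2-D_*\big)_+$$
*has expectation $O(\sqrt\ell)$. Then for all sufficiently large $\Lambda$,*
$$\mathbb E\min_{K,\lambda}L_{K,\lambda}\ge\min\{r(k^2),\ d-D_*/v^2\}-O(\ell^{7/8}),$$
*where the expectation includes the random means.*

*Proof.* We first define two error variables that do not depend on $K$, $\lambda$ or $\Lambda$. Let $Z^\perp$ consist of coordinates $2,\dots,d$ of all the $z_i$, and put
$$\Gamma=1+\Big|\tfrac{\|Z_{\mathrm c}\|^2}N-d\Big|+\Big|\tfrac{\|Y_{\mathrm c}\|^2}N-dv\Big|+\Big|\tfrac{\langle Z_{\mathrm c},Y_{\mathrm c}\rangle}N-d\Big|+\Big|\tfrac{\|Z^\perp\|^2}N-d\Big|+\tfrac{\|Z_{\mathrm r}\|^2}N.$$
We have $v=O(1)$ and $gd\le N$, so each of these averages has bias $O(1)$. Every atom of $\pi_0$ has squared norm at most $k_0P=O(k)$. Each client's contribution therefore has variance $O(d+k\ell)=O(N)$. It follows that $\mathbb E\Gamma=O(1)$.

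Next let
$$\xi=\max_{1\le j\le N-2g}\frac{|\langle Z_{\mathrm c}-Y_{\mathrm c}/v,\ Q_j(Y_{\mathrm c})\rangle|}{\sqrt N\,\|Q_j(Y_{\mathrm c})\|}.$$
For each common client, write
$$z_i-y_i/v=\big(\mathbb E[z_i\mid y_i]-y_i/v\big)+\big(\mathbb E[\theta_i\mid y_i]-\theta_i\big).$$
By Cauchy–Schwarz and (2), the first terms contribute $O(\ell^{3/4})$ to $\mathbb E\xi^2$. Given $Y_{\mathrm c}$, the second terms are independent and centered, and they have norm $O(\sqrt k)$. By Hoeffding's inequality, their inner product with any unit vector determined by $Y_{\mathrm c}$ is sub-Gaussian with variance proxy $O(k)$. The maximum over $j$ thus contributes $O(k\log N/N)=O(1)$. Hence $\mathbb E\xi^2=O(\ell^{3/4})$.

Now fix a realization in $\mathcal E$ and let $\Lambda\to\infty$. Write $W=Y-Q_K(Y)$, so that $NL_{K,\lambda}=\|Z-aW\|^2$. The common clients and the pairs form $g+1$ *groups*.

**Case 1: $K\le g$.** Some cluster meets two groups, so the norm of the first-coordinate part of $W$ tends to infinity. The remaining part has norm at most $\|Y^\perp\|$, which does not depend on $\Lambda$. Uniformly in $a$,
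$$NL_{K,\lambda}\ge\|Z\|^2-\frac{\langle Z,W\rangle^2}{\|W\|^2}\ge\|Z^\perp\|^2-o(1).$$
Thus $L_{K,\lambda}\ge d-\Gamma-o(1)\ge r(k^2)-\Gamma-o(1)$.

**Case 2: $K>g$.** For large $\Lambda$, no optimal cluster meets two groups, because the cost of a partition that respects the groups does not depend on $\Lambda$. The common clients are then clustered optimally among themselves. That is, $Q_{\mathrm c}=Q_j(Y_{\mathrm c})$ for some $j$.

Put $D=\|W_{\mathrm c}\|^2/N$ and $q=\|Q_{\mathrm c}\|^2/N$. The centroid property gives $\langle Q_{\mathrm c},W_{\mathrm c}\rangle=0$. Hence $|D+q-dv|\le\Gamma$, and
$$\frac{\langle Z_{\mathrm c},W_{\mathrm c}\rangle}N=\frac Dv+\frac{\langle Z_{\mathrm c}-Y_{\mathrm c}/v,\ Y_{\mathrm c}-Q_{\mathrm c}\rangle}N\le\frac Dv+O(\Gamma)+\xi\sqrt q.$$
Define $F=d-2aD/v+a^2D$. Completing the square gives
$$F\ge d-D/v^2\ge q/v^2-\Gamma.$$
Let $\eta=\ell^{-1/8}$. Using $2\xi\sqrt q\le\eta q/v^2+v^2\xi^2/\eta$, we obtain
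$$N^{-1}\|Z_{\mathrm c}-aW_{\mathrm c}\|^2\ge(1-\eta)F-O(\Gamma+\xi^2/\eta).\tag{4}$$

Each pair is either split into two singletons, at cost zero, or kept as one cluster. On $\mathcal E$, the cost of an unsplit pair lies in $[\Delta^2/4,\Delta^2]$.

*Case 2a: at least $k_0$ pairs are split.* Merge $k_0$ of these pairs and recluster the common clients optimally with $k_0$ centers. The new partition has at most $K$ clusters. Optimality of the original partition gives
$$D\le D_*+\Gamma'+k_0\Delta^2/N.$$
Therefore $F\ge d-D_*/v^2-\Gamma'-O(1)$.

*Case 2b: fewer than $k_0$ pairs are split.* Since $k_0\le g/2$, we have $\|W_{\mathrm r}\|^2\ge g\Delta^2/8=2bN$. Hence
$$N^{-1}\|Z_{\mathrm r}-aW_{\mathrm r}\|^2\ge N^{-1}\big(\tfrac12a^2\|W_{\mathrm r}\|^2-\|Z_{\mathrm r}\|^2\big)\ge a^2b-\Gamma.$$
We add this to (4). The function $D\mapsto D^2/(D+b)$ is increasing with slope at most one, and $D\le dv+\Gamma$. Thus
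$$F+a^2b\ge d-\frac{D^2}{v^2(D+b)}\ge d-\frac{d^2}{dv+b}-\Gamma\ge d-\frac{d^2}{d+b}-\Gamma=r(k^2)-\Gamma.$$

Let $R_*=\min\{r(k^2),d-D_*/v^2\}$, so that $R_*\le4\ell$. The cases together show that, on $\mathcal E$,
$$\liminf_{\Lambda\to\infty}\ \min_{K,\lambda}L_{K,\lambda}\ge R_*-4\eta\ell-O(\Gamma+\Gamma'+\xi^2/\eta).$$
Off $\mathcal E$, the error is nonnegative. Fatou's lemma completes the proof. ∎

### C.2 The Two Applications

*Proof of Theorem 4.2.* Take $\pi_0$ from Lemma 2. The true means of the common clients take at most $k_0$ values, so their optimal $k_0$-means cost is at most $\|Z_{\mathrm c}\|^2$. Lemma 3 therefore applies with $D_*=d$. By (3), $d-d/v^2\ge r(k^2)-O(\ell^{3/4})$. The required bound holds on average over the means, and hence for some fixed $\Theta\in\mathcal C_k$. ∎

*Proof of Theorem 4.4.* Let $\pi_0$ be the point mass at zero. Then $v=1$ and (2) is trivial. For $\Lambda\ge2\Delta$, the population lies in $\mathcal S_k$. By Lemma 1 with $M=k_0$, Lemma 3 applies with $D_*=dk_0^{-2/d}$. The lower bound follows from
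$$d-D_*=r(k_0)\ge r(k)-2\log(k/k_0).$$

For any population in $\mathcal S_k$, the threshold rule recovers the contexts on $\mathcal E$. Averaging within the true contexts has expected error at most $kd/N$. Every component has diameter at most $N\Delta_0$, so the error never exceeds $2N^2\Delta_0^2+2\|Z\|^2/N$. Since $\Delta_0^2\le N$ and $\mathbb P(\mathcal E^c)\le N^{-10}$, Cauchy–Schwarz bounds the contribution of $\mathcal E^c$ by $1/N$. ∎

## Appendix D: Proof of the Upper Bound

### D.1 Symmetrization and Rounding

Fix a population with distinct means $\mu_j$ and proportions $\pi_j>0$. The estimator (1) is permutation equivariant. We may therefore permute the means uniformly at random without changing the expected error.

Each $y_i$ now has density $p=\sum_j\pi_j\varphi(\cdot-\mu_j)$. Put $I_0=h(p)-\frac d2\log(2\pi e)$. The type class of $\pi$ has probability at least $(N+1)^{-k}$ under $\pi^{\otimes N}$. By data processing,
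$$Nh(p)-h(Y)=\mathrm{KL}(\mathrm{law}(Y)\,\|\,p^{\otimes N})\le k\log(N+1)=O(N).\tag{5}$$

Let $Q^\circ=Q_{2k}(Y)$ and $W^\circ=Y-Q^\circ$. Since $\Theta\in\mathcal C_{2k}$, we have $\|W^\circ\|\le\|Z\|$ and $\|Q^\circ-\Theta\|\le2\|Z\|$.

Around each $\mu_j$, take a $1/N$-net of the ball of radius $N^2$, with $\mu_j$ as one of its points. The union $\mathcal V$ of these nets can be chosen with $|\mathcal V|\le k(3N^3)^d$. Round each center of $Q^\circ$ to its nearest point of $\mathcal V$. Call the result $Q$, and put $W=Y-Q$, with blocks $w_i$. Since $n\le N^2$,
$$\mathbb E\|Q-Q^\circ\|^2\le N^{-1}+4\mathbb E\big[\|Z\|^2\mathbf 1\{2\|Z\|>N^2\}\big]\le N^{-1}+48n^2/N^4=O(1).$$
By Cauchy–Schwarz,
$$\mathbb E\|W\|^2=\mathbb E\|W^\circ\|^2+O(N)\le n+O(N),\qquad\mathbb E\langle Z,W\rangle=\mathbb E\langle Z,W^\circ\rangle+O(N).\tag{6}$$
The vector $Q$ is a function of $Y$ and takes at most $e^H$ values, where
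$$H:=N\log(4k)+2k\log|\mathcal V|=N\ell+O(N).$$

We also need a crude bound on $x=\mathbb E\|Q-\Theta\|^2$. By (P1), $\mathbb E\|\mathbb E[Z\mid Q,\Theta]\|^2\le2I(Z;Q\mid\Theta)\le2H$. Expanding $W=Z-(Q-\Theta)$ in (6) then gives $x\le2\sqrt{2Hx}+O(N)$. Hence
$$\mathbb E\|Q-\Theta\|^2=O(N\ell).\tag{7}$$

### D.2 The Residual Is Nearly Gaussian

**Lemma 4.** *There are a random variable $T$ with at most $e^{O(N\log\ell)}$ values, and diagonal matrices $\rho I_n\preceq\Sigma_T\preceq I_n$, such that the following hold with $\|w\|_T^2=w^\top\Sigma_T^{-1}w$:*
$$\mathbb E\|W\|_T^2\le n+O(N\sqrt\ell),\qquad\mathbb E\operatorname{tr}\Sigma_T\le\mathbb E\|W\|^2+O(N\sqrt\ell),$$
$$\mathbb E\,\mathrm{KL}\big(\mathrm{law}(W\mid Q,T)\,\|\,\mathcal N(0,\Sigma_T)\big)=O(N\sqrt\ell).$$

*Proof.* We construct a competing set of $2k$ centers that nearly attains an entropy lower bound. We then transfer this property to the optimal centers.

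**Step 1: the competing centers.** Draw independent $\mathrm{Exp}(1)$ variables $E_j$, shared by all clients. Let $J_i$ minimize $E_j/(\pi_j\varphi(y_i-\mu_j))$ over $j$. Given $y_i$, the index $J_i$ has the posterior law of the context. Consequently $\zeta_i:=y_i-\mu_{J_i}$ is standard Gaussian.

Given $y_i$, the minimum is exponential with rate $p(y_i)$. Taking logarithms and applying Jensen's inequality gives
$$\mathbb E\log(\pi_{J_i}/E_{J_i})\ge\mathbb E\log p(y_i)-\mathbb E\log\varphi(\zeta_i)=-I_0.$$
Let $S=\sum_j\pi_j/E_j$ and $\alpha=1-1/\ell$. Since $\mathbb EE_j^{-\alpha}\le\ell$ and $\sum_j\pi_j^\alpha\le k^{1-\alpha}=e$, we have $\mathbb ES^\alpha\le e\ell$. Thus $\mathbb E\log S\le O(\log\ell)$.

Let $M_j$ be the largest power of two not exceeding $\max\{1,k\pi_j/(E_jS)\}$. Then $M_j\le k$ and $\sum_jM_j\le2k$. Define
$$T_i=M_{J_i},\qquad \sigma_i^2=T_i^{-2/d},\qquad T=(T_1,\dots,T_N).$$
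Let $\Sigma_T$ have diagonal blocks $\sigma_i^2I_d$. The variable $T$ has at most $(1+\log_2k)^N$ values. Since $M_j\ge k\pi_j/(2E_jS)$,
$$\mathbb E\log T_i\ge\ell-I_0-O(\log\ell).\tag{8}$$

For each $j$, place $M_j$ centers independently and uniformly on the sphere of radius $\sqrt{r(M_j)}$ around $\mu_j$. Let $\Xi$ consist of the exponential variables and these centers. It is independent of $(\Theta,Z)$. Let $A_i$ be the squared distance from $y_i$ to the nearest of these centers, and put $U_i=\sigma_i^2\|\zeta_i\|^2$. Lemma 1, applied conditionally on $Y$ and the $E_j$, gives
$$\sum_i\mathbb E(A_i-U_i)_+=O(N\sqrt\ell).\tag{9}$$

**Step 2: an entropy bound.** Suppose that $\widetilde Q$ takes at most $e^H$ values given $\Xi$. Then
$$h(Y\mid\widetilde Q,T,\Xi)\ge h(Y)-H-O(N\log\ell).$$
Also,
$$\tfrac12\log\det(2\pi e\Sigma_T)=\tfrac n2\log(2\pi e)-\sum_i\log T_i.$$
Relative entropy is cross-entropy minus entropy. Combining these two displays with (5) and (8) therefore gives
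$$0\le\mathbb E\,\mathrm{KL}\big(\mathrm{law}(Y-\widetilde Q\mid\widetilde Q,T,\Xi)\,\|\,\mathcal N(0,\Sigma_T)\big)\le\tfrac12\big(\mathbb E\|Y-\widetilde Q\|_T^2-n\big)+O(N\log\ell).\tag{10}$$

**Step 3: transfer to the optimum.** Put $B_i=\|w_i\|^2$ and $V_i=\min\{A_i,B_i\}$. Let $\widetilde Q$ give each client the closer of its center in $Q$ and its nearest competing center. Given $\Xi$, this vector is specified by $2k$ points of $\mathcal V$ and an assignment in $[4k]^N$. So (10) applies, and
$$\sum_i\mathbb E\frac{U_i-V_i}{\sigma_i^2}=n-\mathbb E\|Y-\widetilde Q\|_T^2\le O(N\log\ell).$$
Since $\rho\le\sigma_i^2\le1$, it follows from (9) that
$$\sum_i\mathbb E(U_i-B_i)_+\le\sum_i\mathbb E\frac{(U_i-V_i)_+}{\sigma_i^2}\le O(N\log\ell)+\frac1\rho\sum_i\mathbb E(A_i-U_i)_+=O(N\sqrt\ell).$$
On the other hand, optimality of $Q^\circ$, together with (6) and (9), gives
$$\sum_i\mathbb EB_i\le\sum_i\mathbb EA_i+O(N)\le\sum_i\mathbb EU_i+O(N\sqrt\ell).$$
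These two bounds imply
$$\sum_i\mathbb E|B_i-U_i|=O(N\sqrt\ell).\tag{11}$$

The first claim follows from (11) and $\sum_i\mathbb E[U_i/\sigma_i^2]=n$. The second follows from (11) and
$$\big|\mathbb E(d\sigma_i^2-U_i)\big|=\big|\mathbb E(\sigma_i^2-1)(d-\|\zeta_i\|^2)\big|\le\frac{2\ell}d\sqrt{2d}=O(\sqrt\ell).$$
For the third, apply (10) to $Q$ and use the first claim. Removing the conditioning on $\Xi$ can only decrease the expected relative entropy. ∎

### D.3 The Residual Is Correlated with the Noise

**Lemma 5.** $\mathbb E\langle Z,W\rangle\ge\rho n-O(N\ell^{7/8})$.

*Proof.* Apply (P1) conditionally on $(Q,T)$. This gives a vector $G$ with conditional law $\mathcal N(0,\Sigma_T)$ such that
$$\mathbb E\|W-G\|^2\le\mathbb E\|W-G\|_T^2=O(N\sqrt\ell).\tag{12}$$
We generate $G$ from $(Y,T)$ using fresh randomness, so it is conditionally independent of $\Theta$ given $(Y,T)$. Given $T$, it is independent of $Q$.

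Let $t=\ell^{-1/8}$ and $u=1+t$. Define $Y_1=Q+G$ and $Y_u=Q+uG$.

**Step 1: replacing $W$ by $G$ loses little entropy.** Draw $Q'$ from the conditional law of $Q$ given $(Y_1,T)$, again using fresh randomness. Data processing gives $I(Y;Q'\mid T)\le I(Y_1;Q\mid T)$. Bounding entropy by Gaussian cross-entropy, we get
$$h(Y\mid T)\le\tfrac12\mathbb E\log\det(2\pi\Sigma_T)+\tfrac12\mathbb E\|Y-Q'\|_T^2+I(Y_1;Q\mid T).$$
The entropy $h(Y_1\mid T)$ equals the same expression with $n$ in place of $\mathbb E\|Y-Q'\|_T^2$.

We have $\mathbb E\|Y_1-Q'\|_T^2=\mathbb E\|G\|_T^2=n$. With $\bar Q=\mathbb E[Q\mid Y_1,T]$, expanding the squares yields
$$\mathbb E\|Y-Q'\|_T^2-n=\mathbb E\|W\|_T^2-n+2\mathbb E\langle Q-\bar Q,W-G\rangle_T.$$
Applying (P2) given $T$, after multiplication by $\Sigma_T^{-1/2}$, shows that $\mathbb E\|Q-\bar Q\|_T^2\le2H$. Lemma 4, (12) and Cauchy–Schwarz now give
$$h(Y\mid T)\le h(Y_1\mid T)+O(N\ell^{3/4}).\tag{13}$$

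**Step 2: enlarging $G$ gains entropy.** Condition on a value of $T$. Then $Y_u$ has the law of $Y_1+\sqrt{u^2-1}\,G'$, where $G'$ is an independent copy of $G$. Also, $h(Y_1)-h(G)=I(Q;Y_1)\le H$. Apply (P3) and average over $T$ to obtain
$$h(Y_u\mid T)\ge h(Y_1\mid T)+\frac n2\log\big(1+(u^2-1)e^{-2H/n}\big).\tag{14}$$

**Step 3: the extra entropy forces distance from $\Theta$.** By data processing,
$$I(\Theta;Y_u\mid T)\le I(\Theta;Y\mid T)\le h(Y\mid T)-\frac n2\log(2\pi e)+O(N\log\ell).$$
The maximum-entropy property of the Gaussian gives
$$h(Y_u\mid\Theta,T)\le\frac n2\log\Big(\frac{2\pi e}n\,\mathbb E\|Y_u-\Theta\|^2\Big).$$
The two left sides add up to $h(Y_u\mid T)$. Comparing with (13) and (14), we find
$$\mathbb E\|Y_u-\Theta\|^2\ge n\big(1+(u^2-1)e^{-2H/n}\big)\,e^{-O(N\ell^{3/4})/n}.$$
Now use $e^{-s}\ge1-s$, $u\le2$ and $ne^{-2H/n}\ge\rho n-O(N)$. This gives
$$\mathbb E\|Y_u-\Theta\|^2\ge n+(2t+t^2)\rho n-O(N\ell^{3/4}).\tag{15}$$

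**Step 4: returning to $W$.** We have $Z+tW=Q-\Theta+uW$ and $Y_u-\Theta=Q-\Theta+uG$. By (7), (12) and Lemma 4,
$$\mathbb E\|Y_u-\Theta\|^2-\mathbb E\|Z+tW\|^2=2u\,\mathbb E\langle Q-\Theta,G-W\rangle+u^2\big(\mathbb E\operatorname{tr}\Sigma_T-\mathbb E\|W\|^2\big)\le O(N\ell^{3/4}).$$
Combine this with (15), expand $\|Z+tW\|^2$, and divide by $2t$:
$$\mathbb E\langle Z,W\rangle\ge\rho n-\frac t2\big(\mathbb E\|W\|^2-\rho n\big)-O(N\ell^{3/4}/t).$$
By (6), $\mathbb E\|W\|^2-\rho n\le Nr(k)+O(N)=O(N\ell)$. Since $t=\ell^{-1/8}$, the lemma follows. ∎

*Proof of Theorem 4.3.* By (6), Lemma 5 also holds for $W^\circ$. Since $\mathbb E\|W^\circ\|^2\le n$, every $a\in[0,1]$ satisfies
$$\mathbb EL_{2k,\lambda}=\tfrac1N\mathbb E\|Z-aW^\circ\|^2\le d\,(1-2a\rho+a^2)+O(\ell^{7/8}).$$
The choice $\lambda=\lambda_k$ gives $a=\rho$, and the main term is $d(1-\rho^2)=r(k^2)$. The choice $\lambda=\infty$ gives $a=1$, and the main term is $2r(k)$. ∎
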